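# A Short Convergence Proof for Robust Quadratic Programming in Price Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The goal of robust price optimization is to choose prices that remain profitable when the demand model contains estimation error. Yabe, Ito and Fujimaki reduced this task to a golden section search over non-robust quadratic programs. Their main theorem states that logarithmically many oracle calls suffice to match the value of a local optimum to any given accuracy, without convexity. We give a short, self-contained proof. It finds the local optimum by a single compactness argument and bounds the error by completing a square. No regularity of the function being searched is used, and the error bound obtained is half the stated one.

## 1 Introduction

Pricing decisions rest on estimated demand, and an optimizer tends to exploit the errors in that estimate. [Yabe *et al.*, 2017] counter this effect by minimizing the worst case $f(x)$ of a quadratic objective over an ellipsoid of coefficient matrices. They bound $f$ from above by non-robust objectives $g(x,\gamma)$ with a scalar parameter $\gamma$, and apply golden section search to $h(\gamma)=\min_x g(x,\gamma)$. Their Theorem 8 asserts that the output is nearly as good as some local optimum of $f$.

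Three things make this assertion non-trivial. The function $h$ need not be unimodal. The search takes place in $\gamma$, whereas local optimality is claimed in $x$. Finally, the search range is truncated, so the relevant value of $\gamma$ may lie outside it, even at $0$ or $\infty$.

The theorem appears in [Yabe *et al.*, 2017] without a proof, and we know of no published one. Our point of comparison is therefore the route that existing results suggest (see Section 4). That route finds a local minimizer of $h$, transfers it to $f$, bounds the Lipschitz constant of $h$, and argues separately at the ends of the search range.

This paper shortens that route in two ways. First, we minimize $f$ itself over the points whose best parameter lies in the final bracket, so local minimizers of $h$ never arise. Second, we impose no constraint at an end of the bracket that the search has not moved, so the ends of the range need no separate argument. The algorithm and its hypotheses are unchanged. Section 3.4 explains one misprint in the original parameters and the meaning of the $O(\cdot)$ bound.

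## 2 Problem Settings

Let $\mathcal X\subseteq\mathbf R^M$ be a nonempty compact set of price vectors, and let $v:\mathcal X\to\mathbf R^N$ be a feature map. Given $\hat Q,L_1,L_2\in\mathbf R^{N\times N}$ and $\lambda>0$, the task is to minimize

$$
f(x):=\max_{\|U\|_F\le\lambda} v(x)^\top\big(\hat Q+L_1^\top UL_2\big)v(x) \tag{1}
$$

over $\mathcal X$. In the pricing application, $\hat Q$ encodes the estimated demand, and $L_1,L_2$ describe its error. Here the three matrices are arbitrary. A *local optimum* is a point that minimizes $f$ on some neighborhood of itself in $\mathcal X$.

With $\|\cdot\|$ the Euclidean norm, we write

$$
s(x):=\|L_1v(x)\|,\qquad t(x):=\|L_2v(x)\|.
$$

## 3 Algorithm

### 3.1 The Upper Bound and Its Gap

For $\gamma>0$, put $Q_\gamma:=\hat Q+\frac\lambda2(\gamma L_1^\top L_1+L_2^\top L_2/\gamma)$ and

$$
g(x,\gamma):=v(x)^\top Q_\gamma v(x)=v(x)^\top\hat Qv(x)+\frac\lambda2\Big(\gamma s(x)^2+\frac{t(x)^2}{\gamma}\Big). \tag{2}
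$$

The following lemma writes the upper bound of [Yabe *et al.*, 2017] as an identity.

**Lemma 1.** *For all $x\in\mathcal X$ and $\gamma>0$,*

$$
g(x,\gamma)-f(x)=\frac{\lambda}{2}\cdot\frac{(\gamma s(x)-t(x))^2}{\gamma}. \tag{3}
$$

*Proof.* The term of (1) containing $U$ is the Frobenius inner product of $U$ with $(L_1v(x))(L_2v(x))^\top$, a matrix of norm $s(x)t(x)$. By Cauchy–Schwarz and its equality case, $f(x)=v(x)^\top\hat Qv(x)+\lambda s(x)t(x)$. Subtract this from (2). □

### 3.2 Upper Bound Minimization

The algorithm has access to the following non-robust oracle.

**Assumption 2.** Whenever $Q'+Q'^\top\succeq\hat Q+\hat Q^\top$, an oracle returns a minimizer of $v(x)^\top Q'v(x)$ over $\mathcal X$.

Since $Q_\gamma-\hat Q$ is positive semidefinite, one call gives a minimizer of $g(\cdot,\gamma)$, and hence the value

$$
h(\gamma):=\min_{x\in\mathcal X}g(x,\gamma).
$$

The oracle may break ties arbitrarily.

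**Algorithm 1** Golden Section Search [Yabe *et al.*, 2017]

1. Given $\alpha,\beta,\delta>0$, set $a\leftarrow\alpha$, $b\leftarrow\beta$ and $r\leftarrow(\sqrt5-1)/2$.
2. While $|a-b|\ge\delta$:
   - set $c\leftarrow b-r(b-a)$ and $d\leftarrow a+r(b-a)$;
   - if $h(c)<h(d)$, set $b\leftarrow d$, and otherwise set $a\leftarrow c$.
3. Return a minimizer $\tilde x$ of $g(\cdot,\tilde\gamma)$, where $\tilde\gamma=(a+b)/2$.

### 3.3 Convergence Analysis

For continuous $v$, let $l:=(\|L_1\|_F+\|L_2\|_F)\max_{x\in\mathcal X}\|v(x)\|$, so that $s,t\le l$ on $\mathcal X$. The following is Theorem 8 of [Yabe *et al.*, 2017], with an explicit call count and with error $\delta'/2$ in place of $\delta'$.

**Theorem 3.** *Let $v$ be continuous, let $s$ and $t$ have no common zero in $\mathcal X$, and let Assumption 2 hold. For any $\delta'>0$, run Algorithm 1 with*

$$
\beta=\frac{2\lambda l^2}{\delta'},\qquad \alpha=\frac1\beta,\qquad \delta=\frac{\delta'}{\lambda\beta^2l^2}.
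$$

*Then $f$ has a local optimum $x^*$ such that $f(\tilde x)\le f(x^*)+\delta'/2$. The number of oracle calls is at most $1+8\log_{1/r}\max\{\beta,1\}$, which is $O(\log(\lambda l/\delta'))$ as $\delta'\to0$.*

*Proof.* The parameters satisfy $\delta'=2\lambda l^2\alpha$ and $\delta=2\alpha^3$. In particular, the loop is skipped when $\alpha\ge1$.

Let $a,b$ be the final endpoints, and call an endpoint *moved* if the loop has overwritten it. Define

$$
I:=\{u\in[0,\infty] : u>a\text{ if }a\text{ is moved, and }u<b\text{ if }b\text{ is moved}\}.
$$

This set is open in $[0,\infty]$, and its closure $\bar I$ adds only the moved endpoints. Since $s$ and $t$ have no common zero, $\rho:=t/s$ is a continuous map from $\mathcal X$ to $[0,\infty]$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Step 1: there is a local optimum $x^*$ with $\rho(x^*)\in I$.** If the loop is skipped, then $I=[0,\infty]$, and any global minimizer of the continuous function $f$ will do.

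Otherwise, each comparison has a loser, which becomes an endpoint, and a winner, which stays strictly inside the bracket. Because $r^2=1-r$, the winner is one of the two points of the next comparison. Hence the last winner $p\in(a,b)$ has an $h$-value no larger than that of any loser. Taking a minimizer $z$ of $g(\cdot,p)$, we get

$$
g(z,p)=h(p)\le h(e)\le g(y,e)\quad\text{for all }y\in\mathcal X\text{ and all moved endpoints }e. \tag{4}
$$

By (2), the derivative of $g(z,\gamma)$ in $\gamma$ has the sign of $\gamma-\rho(z)$. So $\rho(z)\le a$ implies $g(z,a)<g(z,p)$, and $\rho(z)\ge b$ implies $g(z,b)<g(z,p)$. Thus (4) with $y=z$ shows that $\rho(z)\in I$.

Let $x^*$ minimize $f$ on the compact set $\rho^{-1}(\bar I)$, which contains $z$, and choose $x^*=z$ if possible. If $\rho(x^*)$ were a moved endpoint $e$, then (3) and (4) would give

$$
f(z)\le g(z,p)\le g(x^*,e)=f(x^*).
$$

This would force $x^*=z$, contrary to $\rho(z)\in I$. Hence $x^*$ lies in the open set $\rho^{-1}(I)$ and minimizes $f$ there, so it is a local optimum.

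**Step 2: the error.** Write $\gamma=\tilde\gamma$, and let $s,t,\rho$ denote values at $x^*$. We have

$$
a-\rho\le\alpha,\qquad \frac1b-\frac1\rho\le\alpha. \tag{5}
$$

For a moved endpoint this follows from $\rho\in I$. For an unmoved one it follows from $a=\alpha$ or $1/b=\alpha$. We also have

$$
\gamma-a\le\alpha,\qquad \frac1\gamma-\frac1b\le\alpha. \tag{6}
$$

If $\alpha<1$, this follows from $\gamma-a=b-\gamma<\alpha^3$ and $b\gamma\ge\alpha^2$. If $\alpha\ge1$, then $b\le\gamma\le a$, and both left sides are nonpositive.

Adding (5) and (6) bounds both $\gamma-\rho$ and $1/\gamma-1/\rho$ by $2\alpha$. Therefore

$$
\frac{(\gamma s-t)^2}{\gamma}=
\begin{cases}
s^2\,(1-\rho/\gamma)\,(\gamma-\rho)\le 2l^2\alpha & \text{if }\rho\le\gamma,\\[2pt]
t^2\,(1-\gamma/\rho)\,(1/\gamma-1/\rho)\le 2l^2\alpha & \text{if }\rho>\gamma.
\end{cases}
$$

By (3) and the choice of $\tilde x$,

$$
f(\tilde x)\le g(\tilde x,\gamma)\le g(x^*,\gamma)\le f(x^*)+\lambda l^2\alpha=f(x^*)+\delta'/2.
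$$

**Step 3: the call count.** A run with $n$ iterations makes at most $2n+1$ calls. Each iteration multiplies the length of the bracket by $r$. If $n\ge1$, then $2\beta^{-3}=\delta\le r^{n-1}\beta$, and $2r>1$ gives $n\le4\log_{1/r}\beta$. Finally, $\beta\le(\lambda l/\delta')^3$ once $\delta'\le\lambda\min\{1,l/2\}$, which gives the $O(\cdot)$ bound with an absolute constant. □

When $\mathcal X$ and $f$ are convex, every local optimum is global, so $f(\tilde x)\le\min_{\mathcal X}f+\delta'/2$.

### 3.4 Link to the Original Statement

Theorem 3 settles two points of reading in the original statement. In each case the alternative reading is false.

**The parameter $\beta$.** The original prints $\beta=2\lambda l^2/\delta$, with $\delta$ in place of $\delta'$, so that $\beta$ and $\delta$ are defined through each other. To see that this is a misprint, take

$$
\mathcal X=[0,1],\quad v(x)=\begin{pmatrix}x\\1\end{pmatrix},\quad \hat Q=\begin{pmatrix}0&-3\\0&0\end{pmatrix},\quad L_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad L_2=\begin{pmatrix}1&0\\0&1\end{pmatrix},
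$$

with $\lambda=\delta'=1$. Then $l=2+\sqrt2$, and $f(x)=-3x+x\sqrt{1+x^2}$ is strictly decreasing, so its only local optimum is $1$.

The printed equations force $\alpha=2l^4$ and $\delta=4l^6$. The loop is then skipped, $\tilde\gamma>100$, and $\tilde x=3/(\tilde\gamma+1/\tilde\gamma)<0.03$. Consequently $f(\tilde x)>-0.09>f(1)+\delta'$.

**The $O(\cdot)$ bound.** The bound $O(\log(\lambda l/\delta'))$ describes small $\delta'$ and cannot hold uniformly over all parameters. For $\lambda=1$ and $\delta'=l/2$, the ratio $\lambda l/\delta'$ stays equal to $2$, while $\beta=4l$ and the number of iterations both tend to infinity with $l$. The error bound and the explicit call count in Theorem 3 hold for every $\delta'>0$.

## 4 Related Work

The formulation, the upper bound $g$, Algorithm 1 and the convergence statement are due to [Yabe *et al.*, 2017]. Lemma 1 combines their Lemma 3 and Proposition 4. Handling a product term through one additional parameter is an older device from multiplicative programming [Konno and Kuno, 1990; Kuno and Konno, 1991].

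Golden section search goes back to [Kiefer, 1953]. That it keeps its best trial point inside the bracket, as used for (4), is the textbook bracketing property [Press *et al.*, 2007]. [Kim *et al.*, 2025] prove that, without unimodality, the search approaches a local minimizer of the function being searched. They start from a triple whose middle value is no larger than the outer two, which Algorithm 1 is not given.

For mean-risk objectives, [Atamtürk and Gómez, 2017] search over a similar family of quadratic upper bounds on a polyhedron. They steer a bisection by the best parameter for the oracle's answer, which is the analogue of our $\rho(z)$. For discrete feasible sets, [Atamtürk *et al.*, 2017, Proposition 2] show that the upper bound is tight at positive local minimizers of the one-dimensional value function.

These are the closest results we know, and their local minimizers are those of the one-dimensional function. A proof of Theorem 3 built on their analogues would still need to pass from tightness to local optimality in $x$, and to convert distance in $\gamma$ into objective error. It would also need a further argument when the minimum of $h$ on the bracket is at $\alpha$ or $\beta$, where the upper bound need not be tight.

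In our proof, two applications of (4) produce the local optimum in all these situations. The only general principle involved is the standard one that a continuous function attains its minimum on a compact set. The only facts used about $h$ are its definition and the comparisons the algorithm has made.

## 5 Summary

This paper has given an elementary proof of the convergence theorem of [Yabe *et al.*, 2017]. The comparisons made by golden section search confine a local optimum of the robust objective to an open set determined by the final bracket. On that set, the upper bound at the final parameter exceeds the objective by at most $\delta'/2$, and the guarantee follows.
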